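# Active Model Estimation with an Untrusted Simulator

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent must estimate the dynamics of a Markov decision process (MDP) from one trajectory, to average $\ell_1$ error $\epsilon$. It is given a simulator, but its answer must be accurate even if the simulator is wrong. For every simulator and every communicating MDP, we show that the locally minimax number of real steps is $(K+L)/\epsilon^2$ as $\epsilon\to0$, up to universal constants. The term $L$ is the known cost of estimation, restricted to the state-action pairs where the simulator is wrong. The term $K$ is the cost of certifying the other pairs. It is the value of a convex program over *squared* occupancy measures, and it has a bound that does not involve the number of pairs. The optimal certifier commits to randomly drawn deterministic policies. Tracking a fixed occupancy measure, as existing exploration algorithms do, can be polynomially worse. Although $L$ is the value of a small convex program, $K$ is NP-hard to approximate within any constant factor.

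## 1 INTRODUCTION

An agent that explores without rewards may simply want to know how its environment works. Tarbouriech et al. (2020) formalized this as the *model estimation* problem (ModEst). Their algorithm steers the empirical state-action frequency toward the minimizer of a convex function of the transitional noise. Tarbouriech et al. (2021) removed the ergodicity assumption and obtained the leading term $\widetilde O(D\Gamma SA/\epsilon^2)$, for $S$ states, $A$ actions, diameter $D$ and at most $\Gamma$ successors per pair. Gu et al. (2026) refined the treatment of the worst-case error.

The first of these papers names simulation-to-real transfer as a motivation, yet no simulator enters any of the three formulations. We ask: *how much of the cost of ModEst does a simulator save, if the agent may not trust it?*

Such an agent has to check its simulator, so the closest earlier results come from distribution testing. Valiant and Valiant (2017) showed that a $2/3$-norm governs identity testing for one distribution. Wolfer and Kontorovich (2020) carried the upper bound over to uncontrolled ergodic chains under the worst-case row error. Levi et al. (2013) and Diakonikolas and Kane (2016) tested collections of freely accessible distributions at a cost independent of their number. Testing advice before using it also appears in distribution learning (Bhattacharyya et al., 2025). None of these works has to choose a policy, and in our problem that choice determines the answer.

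Our contributions are as follows. **1)** We characterize the cost of verifying any communicating MDP in average error, up to universal constants. The lower bound covers all adaptive algorithms. **2)** We deduce the optimal cost of ModEst with an untrusted simulator (Thm. 3). If the simulator is wrong on $k$ unknown pairs, the worst-case cost is of order
$$\frac{D}{\epsilon^2}\Big(\sqrt\Gamma+\frac{\Gamma k^3}{(SA)^2}\Big).$$
This recovers the known leading term at $k=SA$ and is smaller by a factor $SA\sqrt\Gamma$ for small $k$. **3)** We show that a verifier whose frequencies have a deterministic limit can lose a factor $\sqrt{SA}$. **4)** We prove that the optimal cost is NP-hard to approximate.

## 2 PROBLEM FORMULATION

Let $\mathcal Z=\mathcal S\times\mathcal A$ and $Z=SA$, with $S\ge2$. A kernel $p$ assigns a next-state distribution $p_z$ to each pair $z=(s,a)$. It is *communicating* if its diameter $D$, the largest optimal expected travel time between two states, is finite. Let $\Gamma$ be the largest support size of a row $p_z$. For $G\subseteq\mathcal Z$, define
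$$\mathcal E_G(q,p):=\frac1Z\sum_{z\in G}\|q_z-p_z\|_1,\qquad \mathcal W(q,p):=\max_z\|q_z-p_z\|_1 .$$
We omit a set subscript when the set is $\mathcal Z$. Thus $\mathcal E$ and $\mathcal W$ are the two errors of Tarbouriech et al. (2020).

An algorithm controls a single trajectory, without resets, using any randomized history-dependent policy. We write $T(z)$ for its number of visits to $z$. Throughout, $\epsilon\in(0,1]$, and $c,C$ denote positive universal constants.

**Definition 1.** An estimator is *$\epsilon$-sound* if, on every communicating kernel $q$, it halts almost surely and returns $\widehat p$ with $\mathbb P(\mathcal E(\widehat p,q)\le\epsilon)\ge0.9$. Its cost $n_\epsilon(q)$ is the least $n$ such that it halts within $n$ steps on $q$ with probability at least $0.9$.

The estimator may read an explicit kernel $\bar p$, the *simulator*. Soundness is required whatever $\bar p$ is.

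**Definition 2.** A *$(p,G,\epsilon)$-verifier* of length $n$ takes at most $n$ steps. It accepts with probability at least $2/3$ when the environment is $p$. It rejects with probability at least $2/3$ on every kernel $q$ with $\mathcal E_G(q,p)>\epsilon$.

### 2.1 A Convex Objective on Squared Occupancy Measures

Fix a communicating $p$. Its occupancy measures form the polytope
$$\Lambda^{(p)}:=\Big\{\lambda\in\Delta(\mathcal Z):\ \sum_a\lambda(s,a)=\sum_z\lambda(z)p_z(s)\ \text{ for all }s\Big\}.$$
The vertices are the stationary distributions of the recurrent classes of deterministic stationary policies (Puterman, 1994).

Let $j_z$ be a most likely successor of $z$. We use two measures of noise:
$$v(z):=\sum_j\sqrt{p_z(j)(1-p_z(j))},\qquad U(z):=\sum_{j\ne j_z}p_z(j)^{2/3}.$$
The first is $\sqrt S$ times the transitional noise of Tarbouriech et al. (2020). The second underlies the functional of Valiant and Valiant (2017). Deterministic pairs contribute zero to all the objectives below.

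The cost of *learning* the pairs in a set $B$ is
$$L_B(p):=\min_{\lambda\in\Lambda^{(p)}}\Big(\frac1Z\sum_{z\in B}\frac{v(z)}{\sqrt{\lambda(z)}}\Big)^2 .$$
For $B=\mathcal Z$, this is the square of the asymptotic ModEst objective, up to that normalization.

For verification we need a *design*, meaning a probability distribution $\mu$ on $\Lambda^{(p)}$. Put $m_\mu(z):=\mathbb E_{\lambda\sim\mu}[\lambda(z)^2]$ and
$$F_G(m):=\sum_{z\in G}\frac{U(z)}{m(z)^{1/3}},\qquad K_G(p;\mu):=\frac{F_G(m_\mu)^{3/2}}{Z^2},\qquad K_G(p):=\min_\mu K_G(p;\mu).\tag{$\star$}$$

**Proposition 1.** *The minimum in $(\star)$ is attained by a design $\mu_\star$ supported on at most $Z+1$ vertices. Moreover,*
$$K_G\le 2L_G,\qquad K_G\le(D+1)\sqrt\Gamma,\qquad L_B\le(D+1)\Gamma|B|^3/Z^2 .$$
*Write $m=m_{\mu_\star}$ and $F=F_G(m)$. If $F>0$, then*
$$\rho(z,j):=\frac{p_z(j)^{2/3}}{F\,m(z)^{1/3}}\qquad(z\in G,\ j\ne j_z,\ p_z(j)>0)$$
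*is a probability vector, and*
$$\sum_{z,j}\rho(z,j)\frac{\lambda(z)^2}{m(z)}\le1\qquad\text{for all }\lambda\in\Lambda^{(p)}.\tag{1}$$

We set $\rho=0$ on all other entries.

**Discussion.** Against a small error of unknown sign, the evidence from a pair grows with the *square* of its number of visits. Concentrating the visits therefore pays, provided the place is chosen at random. The vector $\rho$ describes the hardest way to spread an error over the model. An entropy maximizer spreads each trajectory over the whole MDP, whereas $\mu_\star$ needs to cover the MDP only on average over its draws.

## 3 VERIFYING A MODEL

### 3.1 Preliminaries

Observed transitions influence later visits, so the counts are correlated with the data. We avoid this by fixing quotas in advance and using only the first samples of each pair. The next lemma fills such quotas without a mixing assumption, in any environment $q$ satisfying
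$$|q_z(j)-p_z(j)|\le\frac{p_z(j)}{4D}\qquad\text{for all }z,j.\tag{2}$$

**Lemma 1.** *Let $b:\mathcal Z\to\mathbb N$ satisfy $b\le N\lambda$ for some $\lambda\in\Lambda^{(p)}$. There is a policy, computed from $p$, that visits every $z$ at least $b(z)$ times within $12N+18D^2Z$ expected steps. This holds from any initial state and in any $q$ satisfying (2). Moreover, some $\lambda_u\in\Lambda^{(p)}$ has all entries at least $1/(Z(D+1))$.*

Given $2b(z)$ independent samples from each $q_z$, let $q'_z$ and $q''_z$ be the empirical distributions of the two halves. For weights $g\ge0$ on a set $I$ of entries $(z,j)$, define
$$Y(g):=\sum_{(z,j)\in I}g(z,j)\,\big(q'_z(j)-p_z(j)\big)\big(q''_z(j)-p_z(j)\big).$$

**Lemma 2.** *Suppose that $b(z)p_z(j)\ge1$ on $I$ and $\sum_I(gp/b)^2\le\sigma^2$. Then $Y(g)$ has mean $y=\sum_Ig(q-p)^2$ and variance at most $\kappa^2+2\kappa y$, where $\kappa=\sigma+\sqrt{\sigma y}$.*

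### 3.2 The Algorithm

Call an entry $(z,j)$ with $z\in G$ and $j\ne j_z$ *heavy* if $p_z(j)\ge\epsilon/(32\Gamma)$, and *light* otherwise. Let $I$ be the set of heavy entries. With $m,F,\rho$ from Prop. 1, set
$$\theta:=\frac{Z\epsilon}{30},\qquad b_0:=\frac{320\,\Gamma}{\epsilon},\qquad N_k:=\frac{10^4F^{3/2}}{\theta^2k^{4/3}},\qquad g_\lambda(z,j):=\frac{\lambda(z)^2}{m(z)\rho(z,j)} .$$

> **Algorithm 1: Verify$(p,G,\epsilon)$**
> 1. Draw $\lambda_1,\lambda_2,\dots$ independently from $\mu_\star$.
> 2. Set $b(z):=\lceil\max\{b_0,\ \max_kN_k\lambda_k(z)\}\rceil$.
> 3. Collect $2b(z)$ samples of each pair using Lem. 1, with
> $$N\lambda=2\sum_kN_k\lambda_k+2(b_0+1)Z(D+1)\lambda_u .$$
> Reject if the collection is unfinished after $10(12N+18D^2Z)$ steps.
> 4. Reject if $Z^{-1}\sum_{(z,j)\text{ light}}q'_z(j)>\epsilon/8$.
> 5. Reject if $Y(g_{\lambda_k})>k^2\theta^2$ for some $k$. Otherwise accept.

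Only the first occurrence of each atom of $\mu_\star$ affects the quotas and the tests, so finitely many draws suffice.

Early draws get large budgets and detect a small error that is widely spread. Later draws get small budgets and detect a large error that the early ones missed. This schedule adapts Levin's work investment strategy (see Goldreich, 2017), with policies as the sampled objects.

### 3.3 Sample Complexity

**Theorem 1.** *For every communicating $p$, every $G$ and every $\epsilon$, Alg. 1 is a $(p,G,\epsilon)$-verifier from any initial state. Its length is at most*
$$C\Big(\frac{K_G(p)}{\epsilon^2}+\frac{D\Gamma Z}{\epsilon}+D^2Z\Big).$$
*It also accepts, with probability at least $2/3$, every $q$ that satisfies (2) and*
$$|q_z(j)-p_z(j)|\le\frac{\epsilon Z\rho(z,j)}{3000}\qquad(z\in G,\ j\ne j_z).\tag{3}$$

Since $\rho$ sums to one, (3) tolerates a box of models whose corners are at distance of order $\epsilon$ from $p$.

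**Theorem 2.** *Consider a sequence of $(p,G,\epsilon)$-verifiers, each running for exactly $n$ steps, with $n\to\infty$. Suppose that under $p$ the frequency $T/n$ converges in law to $\mu$. Then $\mu$ is a design and*
$$\liminf n\epsilon^2\ge c\,K_G(p;\mu).$$
*Consequently, every family of verifiers has length at least $(c-o(1))K_G(p)/\epsilon^2$ as $\epsilon\to0$. Both claims hold even if rejection is required only for kernels with the same support as $p$.*

Thus $K_G(p)/\epsilon^2$ is the cost of verification. Alg. 1 fixes its quotas before seeing any data, and Thm. 2 shows that adapting them could gain only a constant factor in the leading term.

The next proposition applies existing testers to give two points of comparison.

**Proposition 2.** *Let $p$ be communicating.*

*(i) For every $\epsilon$ there is a $(p,\mathcal Z,\epsilon)$-verifier of length $CD\sqrt\Gamma/\epsilon^2$.*

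*(ii) Let $K^{\mathcal W}(p):=\min_{\lambda\in\Lambda^{(p)}}\max_zU(z)^{3/2}/\lambda(z)$. If $\mathcal W$ replaces $\mathcal E_G$ in Def. 2, the optimal length $n$ satisfies, as $\epsilon\to0$,*
$$cK^{\mathcal W}-o(1)\le n\epsilon^2\le CK^{\mathcal W}\log(2Z)+o(1).$$

## 4 REPAIRING A MODEL

### 4.1 The Algorithm

We now return to estimation. The agent knows neither the diameter of the environment nor where the simulator is wrong. A short pilot proposes a set of wrong pairs. The agent verifies the remaining pairs and relearns the proposed ones.

> **Algorithm 2: Repair$(\bar p,\epsilon)$**
> 1. Play uniformly random actions until every pair has $\lceil1/\epsilon\rceil$ samples. Let $\check p$ be the empirical kernel of these first samples, and let $r:=\sqrt{\epsilon\log(200S^2A)/2}$.
> 2. Let $\widehat B:=\{z:\|\check p_z-\bar p_z\|_\infty>r\}$ and $\widehat G:=\mathcal Z\setminus\widehat B$. Let $\tilde p$ equal $\bar p$ on $\widehat G$ and $\check p$ on $\widehat B$.
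> 3. If $\tilde p$ is not communicating, go to step 6. Otherwise run Verify$(\tilde p,\widehat G,\epsilon/2)$, taking a majority over enough runs to make its error at most $0.01$. If it rejects, go to step 6.
> 4. Put $v^+(z):=\sum_j\sqrt{\check p_z(j)(1-\check p_z(j))+r}$. Choose $\lambda\in\Lambda^{(\tilde p)}$ minimizing $H:=Z^{-1}\sum_{z\in\widehat B}v^+(z)/\sqrt{\lambda(z)}$.
> 5. Collect $\lceil(200H/\epsilon)^2\lambda(z)\rceil$ fresh samples of each $z\in\widehat B$, using Lem. 1 for $\tilde p$. After $100$ times the bound of that lemma, finish with uniformly random actions. Return the empirical rows on $\widehat B$ and $\bar p$ on $\widehat G$.
> 6. *(Fallback.)* Collect $\lceil10^4S/\epsilon^2\rceil$ fresh samples of each pair with uniformly random actions. Return their empirical kernel.

### 4.2 Sample Complexity

Fix a simulator $\bar p$ and a communicating kernel $p$. Let
$$G:=\{z:p_z=\bar p_z\},\qquad B:=\mathcal Z\setminus G .$$
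Let $\mathcal N_\eta$ be the set of kernels that have the same support as $p$, agree with $p$ on $G$, and are entrywise within $\eta$ of $p$. If the simulator is correct, then $\mathcal N_\eta=\{p\}$.

**Theorem 3.** *Alg. 2 is $\epsilon$-sound for every simulator and every $\epsilon$. For all sufficiently small $\eta>0$, it satisfies*
$$\limsup_{\epsilon\to0}\ \epsilon^2\sup_{q\in\mathcal N_\eta}n_\epsilon(q)\le C\big(K_G(p)+L_B(p)\big).$$
*Conversely, for every $\eta>0$, every family of $\epsilon$-sound estimators satisfies*
$$\liminf_{\epsilon\to0}\ \epsilon^2\sup_{q\in\mathcal N_\eta}n_\epsilon(q)\ge c\big(K_G(p)+L_B(p)\big).$$

The lower bound holds even for estimators built with knowledge of $p$ and $B$. Not knowing where the simulator fails therefore costs only a constant factor.

The supremum over a neighborhood cannot be dropped, because an agent can guess a model and then verify it.

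**Corollary 1.** *Every family of sound estimators has $\liminf_{\epsilon\to0}\epsilon^2n_\epsilon(p)\ge cK(p)$ at every communicating $p$. One family, using no simulator, has $\limsup_{\epsilon\to0}\epsilon^2n_\epsilon(p)\le CK(p)$ at every communicating $p$ with rational entries.*

This is superefficiency on a countable set, in the spirit of Cover (1973). The accuracy guarantee still holds on every communicating MDP.

**Limitations.** The matching bounds concern $\epsilon\to0$ with the kernels and the confidence level fixed. In that limit a row with any fixed error counts as wrong. We do not characterize simulator errors that shrink with $\epsilon$, beyond the tolerance (3). The savings also rely on the average error, which does not by itself give the planning guarantee that $\mathcal W$ gives.

## 5 EXAMPLES AND COMPUTATION

**Proposition 3.** *The following upper bounds hold, up to universal constants, for all communicating MDPs. One family of MDPs attains all of them.*

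| Task | Coefficient of $\epsilon^{-2}$ | Worst-case order |
|---|---|---|
| Learn in $\mathcal E$ | $L$ | $D\Gamma SA$ |
| Verify in $\mathcal W$ (up to a logarithm) | $K^{\mathcal W}$ | $D\sqrt\Gamma\,SA$ |
| Verify in $\mathcal E$ with a deterministic limiting frequency (lower bound) | $\min_\lambda K(p;\delta_\lambda)$ | $D\sqrt{\Gamma SA}$ |
| Verify in $\mathcal E$ | $K$ | $D\sqrt\Gamma$ |
| Repair $k$ wrong pairs | $K_G+L_B$ | $D\sqrt\Gamma+D\Gamma k^3/(SA)^2$ |

FW-ModEst and Weighted-MaxEnt, the algorithms of Tarbouriech et al. (2020), aim at a fixed occupancy measure. By Thm. 2 and the third row, converging to any fixed measure can waste a factor $\sqrt{SA}$, whichever test is applied afterwards. By the last row, about $(SA)^{2/3}\Gamma^{-1/6}$ wrong pairs can be repaired within the worst-case cost of verifying a perfect simulator.

**Benchmarks.** The gap is already visible on the two main environments of that paper, both of which have rational entries.

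- In Wheel-of-Fortune, always playing the noisy action gives each noisy pair mass $\Omega(1/S)$. Hence $K=O(\sqrt S)$, while Jensen's inequality gives $L=\Omega(S)$.
- In NoisyRiverSwim, the uniform policy gives each pair mass at least $1/(16S)$. Hence $K=O(S)$, while $L=\Omega(S^2)$.

**Computation.** Problem $(\star)$ is convex in $m$, but its feasible set is the convex hull of the squared occupancy measures. This makes it hard.

**Theorem 4.** *For every constant $\alpha>1$, approximating $K(p)$ within a factor $\alpha$ is NP-hard.*

So, unless $\mathrm P=\mathrm{NP}$, no polynomial-time computable quantity can replace $K$ in Thms. 1–3. The verifier of Prop. 2(i) needs only shortest-path policies and attains the worst-case rate.

## 6 CONCLUSION

With an untrusted simulator, the cost of model estimation splits into a learning term and a verification term. The first depends on occupancy measures, and the second on their second moments under a random choice of policy. We leave open the instance-wise dependence on the confidence level and the case of general simulator errors of order $\epsilon$.

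## A Proofs in Sects. 2 and 3

We realize each phase of an algorithm by giving every pair $z$ an independent i.i.d. sequence drawn from $q_z$. The $i$-th visit to $z$ reveals the $i$-th term. Statistics based on fixed quotas are then defined, with their usual laws, whether or not the collection finishes.

**Proof of Lemma 1.** For $z=(s,a)$, play $a$ at $s$ and return to $s$ as fast as possible. The normalized expected counts of this cycle form a measure $\lambda^z\in\Lambda^{(p)}$ with $\lambda^z(z)\ge1/(D+1)$. Take $\lambda_u:=Z^{-1}\sum_z\lambda^z$.

Under a fastest policy for $p$ toward a given state, the optimal remaining time lies in $[0,D]$ and has drift $-1$. By (2), its drift under $q$ is at most $-3/4$. Any state can therefore be reached in $q$ within $2D$ expected steps.

Let $h=\lceil D\rceil$. A *block* draws a state from the state marginal of $\lambda$, travels there, and plays $\pi(a|s)\propto\lambda(s,a)$ for $h$ steps. We count only those $h$ steps. The counts of different blocks are then i.i.d. and bounded by $h$.

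Under $p$, a block visits $z$ an expected $h\lambda(z)$ times. Under $q$, every sequence of $h$ pairs keeps at least a fraction $(1-\frac1{4D})^{h-1}\ge\frac12$ of its probability.

Run $\lceil4N/h\rceil$ blocks, which takes at most $12N+6D$ expected steps. The count of $z$ has mean $M\ge2b(z)$ and variance at most $hM$. If $b(z)>0$, Chebyshev's inequality bounds the probability of missing the quota by $4h/M\le2h/b(z)$. The expected shortfall is thus at most $2h$ per pair.

Fetch the missing samples one at a time. This takes at most $2hZ(2D+1)\le12D^2Z$ expected steps. ∎

**Proof of Prop. 1.** Write any $\lambda$ as a convex combination $\sum_i\alpha_i\lambda_i$ of vertices. Then $\lambda^2\le\sum_i\alpha_i\lambda_i^2$ entrywise. Since $F_G$ is nonincreasing, designs on vertices suffice.

The function $F_G$ is lower semicontinuous on the convex hull of the squared vertices, and $\lambda_u$ shows that its minimum is finite. Carathéodory's theorem bounds the number of atoms. The optimality condition $\langle\nabla F_G(m),\lambda^2-m\rangle\ge0$ is (1).

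For $j\ne j_z$ we have $p_z(j)\le1/2$. Summing over these entries with $z\in G$,
$$\Big(\sum(p/\lambda)^{2/3}\Big)^{3/2}\le\Big(\sum(p/\lambda)^{1/2}\Big)^2\le2\Big(\sum_{z\in G}\frac{v(z)}{\sqrt{\lambda(z)}}\Big)^2 .$$
Taking a point mass for $\mu$ gives $K_G\le2L_G$.

Finally, $U\le\Gamma^{1/3}$ and $v\le\sqrt\Gamma$. The uniform design on the measures $\lambda^z$ has $m_\mu\ge1/(Z(D+1)^2)$, which bounds $K_G$. The measure $|B|^{-1}\sum_{z\in B}\lambda^z$ bounds $L_B$. ∎

**Proof of Lemma 2.** Let $\Delta=q-p$, $\xi'=q'-q$ and $\xi''=q''-q$, all restricted to $I$. Then
$$Y(g)-y=\langle\xi',g\xi''\rangle+\langle g\Delta,\xi'\rangle+\langle g\Delta,\xi''\rangle .$$
The three terms are centered and uncorrelated. The covariance matrices of $\xi'$ and $\xi''$ are at most $\operatorname{diag}(q/b)$ in the semidefinite order. Hence
$$\operatorname{Var}Y(g)\le\|gq/b\|_2^2+2\|gq/b\|_\infty\,y .$$
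Since $g/b^2\le gp/b\le\sigma$, we have $\|g\Delta/b\|_2^2\le\sigma y$. The triangle inequality gives $\|gq/b\|_2\le\kappa$. ∎

**Proof of Thm. 1.** The length bound follows from step 3, since $\sum_kN_k\le CK_G/\epsilon^2$.

*First, we bound the moments of the statistics.* Condition on the draws. We have $bp\ge1$ on $I$. Put $w_\lambda:=\rho\lambda^2/m$, so that $\sum_Iw_\lambda\le1$ by (1). From $b\ge N_k\lambda_k$ and $p^2/(m\rho^3)=F^3$,
$$\sum_I\Big(\frac{g_{\lambda_k}p}{b}\Big)^2\le\frac1{N_k^2}\sum_Iw_{\lambda_k}\frac{p^2}{m\rho^3}\le\frac{F^3}{N_k^2}.$$
So Lem. 2 applies to the $k$-th statistic with $\sigma_k=10^{-4}\theta^2k^{4/3}$. Writing $\Delta=q-p$, its mean is $y_k=\sum_Iw_{\lambda_k}(\Delta/\rho)^2$.

The statistic of step 4 has mean $\ell:=Z^{-1}\sum_{\rm light}q_z(j)$ and variance at most $\ell/b_0$. The light entries of each row of $p$ have total mass at most $\epsilon/32$.

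*Second, we prove acceptance.* Assume (2) and (3). Step 3 rejects with probability at most $0.1$, by Markov's inequality. By (2), $\ell\le\epsilon/16$, so step 4 rejects with probability at most $16/(\epsilon b_0)\le0.05$.

By (3), $y_k\le10^{-4}\theta^2\le\sigma_k$. The $k$-th variance is therefore at most $8\sigma_k^2$. Step 5 rejects with probability at most
$$\sum_k\frac{8\sigma_k^2}{(k^2\theta^2/2)^2}=32\cdot10^{-8}\sum_kk^{-4/3}<0.01 .$$

*Finally, we prove rejection.* Assume $\mathcal E_G(q,p)>\epsilon$. If $\ell>\epsilon/4$, step 4 fails to reject with probability at most $4/(\ell b_0)\le0.05$.

Suppose instead that $\ell\le\epsilon/4$. Since $\|\Delta_z\|_1\le2\sum_{j\ne j_z}|\Delta_z(j)|$,
$$\epsilon<\frac2Z\sum_I|\Delta|+2\ell+\frac\epsilon{16}.$$
Hence $\sum_I|\Delta|>7Z\epsilon/32>6\theta$. Define
$$X(\lambda):=\sum_{(z,j)\in I}\frac{\lambda(z)^2}{m(z)}|\Delta_z(j)| .$$
Then $\mathbb E_{\mu_\star}X=\sum_I|\Delta|>6\theta$, and $y_k\ge X(\lambda_k)^2$ by Cauchy–Schwarz. The events $\{X(\lambda_k)\ge2k\theta\}$ are independent, and their probabilities sum to $\mathbb E\lfloor X/(2\theta)\rfloor\ge2$. One of them therefore occurs with probability at least $1-e^{-2}$.

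For the first such $k$, we have $y_k\ge4k^2\theta^2$. This gives $\kappa\le0.01y_k$ and a variance of at most $0.03y_k^2$. The $k$-th test fails to reject with probability at most $0.12$. Since $e^{-2}+0.12<1/3$, the proof is complete. ∎

**Perturbations.** The lower bounds use the paired perturbations of Paninski (2008), with the $2/3$ profile of Valiant and Valiant (2017).

List the support of each row in nonincreasing order of probability, starting at $j_z$. Group consecutive states into couples, leaving at most one state over. Couple $i$ belongs to a pair $z_i$ and has probabilities $r_i'\ge r_i$. By the ordering, for every $a>0$,
$$\frac12\sum_{j\ne j_z}p_z(j)^a\le\sum_{i:z_i=z}r_i^a\le\sum_{j\ne j_z}p_z(j)^a .\tag{4}$$

For signs $\tau_i\in\{\pm1\}$ and sizes $0\le\Delta_i=O(n^{-1/2})$, let $q^\tau$ replace $(r_i',r_i)$ by $(r_i'-\tau_i\Delta_i,\ r_i+\tau_i\Delta_i)$. For large $n$ it has the same support as $p$. Asymptotic notation here may depend on $p$.

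We also need a balance property. In $n$ steps under a kernel $q$, the difference $\sum_aT(s,a)-\sum_zT(z)q_z(s)$ is within $1$ of a martingale with increments bounded by $1$. So if $q\to p$ and $n\to\infty$, every limit law of $T/n$ is supported on $\Lambda^{(p)}$. Every limit point of $\mathbb ET/n$ also lies in $\Lambda^{(p)}$.

**Lemma 3.** *Fix any algorithm taking at most $n$ steps. Let $P$ be the law of its history under $p$, and let $Q$ be its law under $q^\tau$ with uniformly random signs. For a universal constant $C_0$,*
$$\mathrm{KL}(P\|Q)\le C_0\sum_i\frac{\Delta_i^4}{r_i^2}\,\mathbb E_P[T(z_i)^2]+o(1).$$

*Proof.* Define $\xi_{i,t}=\Delta_i/r_i$ if step $t$ plays $z_i$ and reaches the less likely state of couple $i$. Define it as $-\Delta_i/r_i'$ if that step plays $z_i$ and reaches the other state, and as $0$ otherwise. Under $P$ these are martingale differences. Their conditional variances sum to at most $2T(z_i)\Delta_i^2/r_i$.

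Each transition belongs to at most one couple, and the policy cancels from the likelihood ratio. Thus
$$\frac{dQ}{dP}=\prod_i\frac12\Big(\prod_t(1+\xi_{i,t})+\prod_t(1-\xi_{i,t})\Big).$$
Put $W_i=\sum_t\xi_{i,t}$. Since $\sum_t|\xi_{i,t}|^3=O(n^{-1/2})$ on every history,
$$-\log\frac{dQ}{dP}=\sum_i\Big(\frac12\sum_t\xi_{i,t}^2-\log\cosh W_i\Big)+O(n^{-1/2}).$$
Now $\log\cosh x\ge x^2/2-x^4/12$ and $\mathbb EW_i^2=\mathbb E\sum_t\xi_{i,t}^2$. The quadratic terms cancel, leaving $\mathrm{KL}(P\|Q)\le\sum_i\mathbb EW_i^4/12+o(1)$.

Rosenthal's martingale inequality (Hall and Heyde, 1980, Thm. 2.12) states that
$$\mathbb EW_i^4\le C\Big(\mathbb E\langle W_i\rangle^2+\sum_t\mathbb E\xi_{i,t}^4\Big),$$
where $\langle W_i\rangle$ is the sum of the conditional variances. The last sum is $O(1/n)$, which proves the lemma. ∎

**Proof of Thm. 2.** The balance property shows that $\mu$ is a design. Also $\mathbb E_P[T(z)^2]/n^2\to m_\mu(z)$. Assume that $G$ contains a noisy pair, since otherwise there is nothing to prove.

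Fix $\zeta>0$ and let $\bar m=m_\mu+\zeta$. Perturb only the rows in $G$, with
$$\Delta_i=\frac{\gamma\,r_i^{2/3}}{\bar m(z_i)^{1/3}\sqrt n},\qquad\gamma^4=\frac1{10\,C_0F_G(\bar m)} .\tag{5}$$
Lem. 3 and (4) give $\mathrm{KL}(P\|Q)\le0.1+o(1)$. By Pinsker's inequality, the total variation distance is eventually below $1/4$.

All the $q^\tau$ are at the same distance from $p$. If that distance exceeded $\epsilon$, the verifier would separate $P$ from $Q$ by $1/3$. Hence, by (4),
$$\epsilon\ge\frac2Z\sum_i\Delta_i\ge\frac{\gamma F_G(\bar m)}{Z\sqrt n}.$$
This reads $n\epsilon^2\ge cF_G(\bar m)^{3/2}/Z^2$. Let $\zeta\downarrow0$.

For the second claim, pad each verifier to exactly $\max\{n,\lceil1/\epsilon\rceil\}$ steps. This changes $n\epsilon^2$ by $o(1)$. By compactness, every sequence has a subsequence along which $T/n$ converges in law. ∎

**Proof of Prop. 2.** Valiant and Valiant (2017) distinguish $q_z=p_z$ from $\|q_z-p_z\|_1\ge t$, with error $1/3$, using at most $C(U(z)^{3/2}/t^2+1/t)$ samples. Majority votes reduce the error to $\delta$ at a factor $O(\log(1/\delta))$.

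(i) Let $t=\epsilon/4$. For each $k\le2/t$, draw a uniform pair and test it at distance $kt$ with error $1/(20k^2)$. The total number of samples is at most
$$C\sqrt\Gamma\sum_k\frac{\log(2k)}{(kt)^2}=O(\sqrt\Gamma/\epsilon^2).$$
Under $p$, each sample costs at most $D+1$ expected steps. Reject if some test rejects, or if the run exceeds ten times the resulting bound. Under $p$, rejection has probability below $0.2$.

If $\mathcal E(q,p)>\epsilon$, the probabilities that the $k$-th pair is $kt$-far sum to at least $\epsilon/t-1=3$. The acceptance probability is then at most $e^{-3}+0.05$.

(ii) For the upper bound, test every pair at distance $\epsilon$ with error $1/(10Z)$. Collect the samples with Lem. 1 and a timeout, using $\lambda_u$ for the $1/\epsilon$ terms.

For the lower bound, pad as above and pass to a subsequence with $\mathbb E_PT/n\to\lambda\in\Lambda^{(p)}$. Fix a noisy $z$ and $\zeta>0$. Stop and reject whenever $T(z)$ would exceed $12n(\lambda(z)+\zeta)$. By Markov's inequality, for large $n$ the acceptance probabilities still differ by at least $1/4$.

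Apply (5) to the single row $z$, with $\bar m(z)=144(\lambda(z)+\zeta)^2$. The argument of Thm. 2 gives $n\epsilon^2\ge cU(z)^{3/2}/(\lambda(z)+\zeta)$. Let $\zeta\downarrow0$ and maximize over $z$. ∎

## B Proofs in Sect. 4

**Proof of Thm. 3.** *First, we prove soundness.* Let the environment $q$ be communicating. Uniformly random actions visit every pair infinitely often, so the algorithm halts almost surely.

By Hoeffding's inequality, the *pilot event* $\max_z\|\check p_z-q_z\|_\infty\le r$ has probability at least $0.99$. On this event $v^+$ dominates the noise $v$ of $q$, because $x(1-x)$ is $1$-Lipschitz.

The empirical distribution of $b$ samples from $q_z$ has expected $\ell_1$ error at most $v(z)/\sqrt b$. So on the pilot event, step 5 has expected $\mathcal E_{\widehat B}$-error at most $\epsilon/200$. That error exceeds $\epsilon/2$ with probability at most $0.01$. Likewise, the error of step 6 exceeds $\epsilon$ with probability at most $0.01$.

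Step 3 accepts while $\mathcal E_{\widehat G}(q,\bar p)>\epsilon/2$ with probability at most $0.01$. The total failure probability is at most $0.04$.

*Second, we bound the cost.* The recurrent classes of deterministic policies depend only on the support of the kernel. Among kernels with a fixed support, the corresponding vertices vary continuously and keep their supports. The quantities $U$ and $v$ are also continuous, with fixed zero sets.

Hence, close enough to $p$, every vertex is at least half its value at $p$, and $U$, $v$ and $D$ are at most doubled. Choose $\eta$ so that:

- these bounds hold on $\mathcal N_{2\eta}$, which gives $K_G\le CK_G(p)$ and $L_B\le CL_B(p)$ there;
- all positive entries of $p$ are at least $3\eta$;
- $\|p_z-\bar p_z\|_\infty\ge2\eta$ for all $z\in B$.

Let $q\in\mathcal N_\eta$. The pilot runs an irreducible chain whose positive transition probabilities are bounded below uniformly in $q$. It therefore takes $O(1/\epsilon)$ steps with probability $0.99$.

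For small $\epsilon$, the pilot event implies that $\widehat B=B$, that $\tilde p\in\mathcal N_{2\eta}$, and that $q$ satisfies (2) relative to $\tilde p$. Condition (3) holds because $q=\tilde p$ on $G$. By Thm. 1, step 3 accepts with probability $0.99$, within $CK_G(p)/\epsilon^2+O(1/\epsilon)$ steps.

On $B$, the function $v^+$ exceeds the noise of $\tilde p$ by at most $S\sqrt r$. Evaluate step 4 at the average of $\lambda_u$ and a minimizer for $L_B(\tilde p)$. This gives $H\le\sqrt{2L_B(\tilde p)}+o(1)$.

Rounding the quotas of step 5 costs only a bounded multiple of $\lambda_u$. By Lem. 1, that step ends within $(CL_B(p)+o(1))/\epsilon^2$ steps with probability $0.99$. The claimed bound therefore holds with probability at least $0.96$, uniformly over $q\in\mathcal N_\eta$ and the initial state.

*Third, we prove the lower bound by $K_G$.* Run a sound estimator for $n_\epsilon(p)$ steps. Accept if it has halted with $\mathcal E(\widehat p,p)\le\epsilon$. Under $p$, this happens with probability at least $0.8$. Under any $q$ with the same support and $\mathcal E(q,p)>2\epsilon$, it happens with probability at most $0.1$. By Thm. 2,
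$$\liminf_{\epsilon\to0}\epsilon^2n_\epsilon(p)\ge cK(p)\ge cK_G(p).\tag{6}$$

*Finally, we prove the lower bound by $L_B$*, using Assouad's method. Assume $L_B>0$. Let $n$ be the larger of $\sup_{\mathcal N_\eta}n_\epsilon$ and $\lceil1/\epsilon\rceil$; we may assume it is finite. Truncate or pad the estimator to $n$ steps. It is then $\epsilon$-accurate with probability at least $0.8$ throughout $\mathcal N_\eta$.

Use only the couples with $z_i\in B$. Let $\lambda^\circ$ minimize $\sum_i\sqrt{r_i/\lambda(z_i)}$ over $\Lambda^{(p)}$, with value $H^\circ$. Since $v(z)\le2\sum_{j\ne j_z}\sqrt{p_z(j)}$, (4) gives $H^\circ\ge Z\sqrt{L_B}/4$.

The weights $\omega_i:=\sqrt{r_i/\lambda^\circ(z_i)}/H^\circ$ sum to one. First-order optimality gives
$$\sum_i\omega_i\frac{\lambda(z_i)}{\lambda^\circ(z_i)}\le1\qquad\text{for all }\lambda\in\Lambda^{(p)}.\tag{7}$$

Take $\Delta_i=\omega_iH^\circ/(20\sqrt n)$ and uniformly random signs. For large $n$, every $q^\tau$ lies in $\mathcal N_\eta$ and $\Delta_i\le r_i/2$. Let $\bar\lambda=\mathbb ET/n$ under this mixture. By the balance property, the left side of (7) at $\bar\lambda$ is eventually at most $2$.

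Flipping $\tau_i$ changes one row by at most $16\Delta_i^2/r_i$ in KL divergence, by the $\chi^2$ bound. By the chain rule, the divergence between the two history laws, averaged over $\tau$, is at most $\bar\lambda(z_i)/(25\lambda^\circ(z_i))$. Pinsker's and Jensen's inequalities then bound the $\omega$-weighted average of the total variation distances by $1/5$.

Estimate $\tau_i$ by comparing with $r_i$ the value of $\widehat p$ at the less likely state of couple $i$. Let $R\in[0,1]$ be the total $\omega$-weight of the wrong signs. Then $\mathbb ER\ge\frac12(1-\frac15)=0.4$, so $\mathbb P(R>0.2)\ge0.25$.

This event must intersect the event of $\epsilon$-accuracy. Each wrong sign contributes at least $\Delta_i/Z$ to the error, so
$$\epsilon\ge\frac{0.2}{Z}\sum_i\Delta_i\ge\frac{\sqrt{L_B}}{400\sqrt n}.$$
Together with (6), this proves the theorem. ∎

**Proof of Cor. 1.** The lower bound is (6). For the upper bound, first run a separate copy of the pilot. Let $\bar p$ be a rational kernel of smallest common denominator among those entrywise within $r$ of $\check p$. Then run Alg. 2 with this simulator. Soundness holds whatever $\bar p$ is.

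Suppose $p$ has common denominator $d$. Any other kernel with denominator at most $d$ differs from $p$ by at least $d^{-2}$ in some entry. Once $2r<d^{-2}$, the pilot event therefore forces $\bar p=p$. The cost bound of Thm. 3 with $B=\emptyset$ then holds with probability at least $0.94$. ∎

## C Proofs in Sect. 5

**Proof of Prop. 3.** The upper bounds follow from Prop. 1 and from substituting $\lambda_u$.

For the lower bounds, fix $M\ge\Gamma\ge2$ and $d\ge1$. The MDP has a hub, a waiting state, $M$ rooms and $\Gamma$ exits, with $A=M+\Gamma$ actions.

- The actions of the hub lead deterministically to the different rooms and exits.
- Every action in a room leads to a uniformly random exit.
- Every action at an exit leads to the waiting state.
- The waiting state moves to the hub with probability $1/d$ and otherwise stays.

The diameter is $d+3$. At least $Z/3$ pairs belong to rooms, and each has $U\ge\Gamma^{1/3}/2$ and $v=\sqrt{\Gamma-1}$.

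By flow balance, every occupancy measure gives the room pairs total mass at most $1/d$. Hence every design has $\sum_{\rm rooms}m_\mu(z)\le d^{-2}$. For any set $J$ of $t$ room pairs, Jensen's inequality gives
$$\sum_J\lambda^{-1/2}\ge t^{3/2}d^{1/2},\qquad\max_J\lambda^{-1}\ge td,$$
$$\sum_J\lambda^{-2/3}\ge t^{5/3}d^{2/3},\qquad\sum_Jm_\mu^{-1/3}\ge t^{4/3}d^{2/3}.$$
These four inequalities prove the first four rows.

For the last row, place as many of the $k$ wrong pairs as possible in rooms. The first inequality gives $L_B\ge cD\Gamma k^3/Z^2$. If at least half of the room pairs remain in $G$, the fourth gives $K_G\ge cD\sqrt\Gamma$. Otherwise $k\ge Z/6$, and the bound on $L_B$ covers both terms. ∎

**Proof of Thm. 4.** We reduce from Label Cover. An instance is a biregular bipartite graph on $(X,Y)$ with a map $f_{xy}:\mathbb Z_k\to\mathbb Z_k$ for each edge. A labeling satisfies an edge if $f_{xy}$ sends the label of $x$ to the label of $y$.

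For every $\beta>0$ there is a $k$ for which it is NP-hard to distinguish two cases: some labeling satisfies every edge, or none satisfies more than a fraction $\beta$ of the edges (Arora et al., 1998; Raz, 1998; the regular form follows from Feige, 1998).

Build an MDP with action set $\mathbb Z_k$ and four layers.

1. At a hub, action $u$ leads to $(x,u)$, with $x$ uniform in $X$.
2. At $(x,u)$, action $a$ leads to $(y,f_{xy}(a)+u)$, with $y$ a uniform neighbor of $x$.
3. At $(y,e)$, action $0$ leads to a uniform one of $M$ sinks. The other actions lead to the first sink.
4. Every sink leads to the hub.

This MDP is communicating, and every occupancy measure gives each layer mass $1/4$. Call the $t=k|Y|$ pairs $((y,e),0)$ *targets*. Each has the same noise $U_M\ge M^{1/3}/2$.

Let $\lambda_0$ be the occupancy measure of the uniform policy. Let $F_0$ be the contribution of the non-target pairs to $F_{\mathcal Z}(\lambda_0^2/2)$. It is polynomially bounded and does not depend on $M$. Choose a polynomially large $M$ with $U_M\ge F_0$.

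*Suppose that some labeling satisfies every edge.* For each $u$, play $u$ at the hub, the label of $x$ at $(x,u)$, and $0$ in the third layer. For each $y$, this policy gives mass $1/(4|Y|)$ to one target. As $u$ varies, every target is selected exactly once.

Put half of the design uniformly on these $k$ measures and half on $\lambda_0$. Then $m_\mu\ge1/(32k|Y|^2)$ on the targets, so
$$\min_\mu F_{\mathcal Z}(m_\mu)\le2\,U_M\,t\,(32k|Y|^2)^{1/3}.$$

*Suppose that no labeling satisfies more than a fraction $\beta$ of the edges.* A deterministic policy fixes $u$ and a labeling of $X$. Let $\phi_y(e)$ be the fraction of the neighbors of $y$ whose label is mapped to $e$. Labeling each $y$ by a maximizer of $\phi_y$ shows that $\sum_y\max_e\phi_y(e)\le\beta|Y|$. Every vertex $\lambda$ therefore satisfies
$$\sum_{\rm targets}\lambda(z)^2\le\frac1{16|Y|^2}\sum_{y,e}\phi_y(e)^2\le\frac{\beta}{16|Y|}.$$
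By Prop. 1 and Jensen's inequality,
$$\min_\mu F_{\mathcal Z}(m_\mu)\ge U_M\,t\,(16k|Y|^2/\beta)^{1/3}.$$

The two resulting thresholds for $K(p)$ differ by the factor $1/(4\sqrt\beta)$. For small enough $\beta$, this exceeds $\alpha^2$. ∎
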